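\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{system}[theorem]{System}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\A}{\mathcal{A}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\title{Freezing and the finiteness property for linear switched systems with a rank one matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear switched system has the finiteness property if its stabilizability radius is the growth rate of a periodic product. For pairs of $2\times2$ matrices, one of which has rank one, this is known to hold almost everywhere. We show that for triples with one rank one matrix it fails on a set of positive measure. In every dimension, almost every system with prescribed nonzero ranks has the finiteness property if and only if at most one rank exceeds one.

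When a rank one matrix is present, the failure comes from a freezing transition. We describe it for almost every set of matrices with positive entries and $2\times2$ minors that satisfies a transversality condition and two pressure inequalities, together with a set of rank one matrices of positive measure. On one side of the transition an optimal product exists whatever the size of the rank one matrix. On the other side, once its size passes a threshold, the stabilizability radius is given by an exact pressure formula, and from some initial state no switching signal attains it up to a bounded factor.
\end{abstract}

\section{Introduction}

In a switched system, the choice of mode may be the only means of control. Given a finite set $\M=\{M_1,\dots,M_m\}\subseteq\mathbb{R}^{n\times n}$, $n\ge2$, we consider
\begin{equation}\label{eq:sys}
x(t+1)=M_{\sigma(t)}x(t),\quad x(0)=x_0 .
\end{equation}
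Write $\M^T$ for the products of length $T$ and $\rho(\cdot)$ for the spectral radius. The best rate available without knowledge of the state is the joint spectral subradius
\begin{equation}\label{eq:sub}
\check\rho(\M)=\lim_{T\to\infty}\min_{W\in\M^T}\|W\|^{1/T}=\inf_{T\ge1}\min_{W\in\M^T}\rho(W)^{1/T}
\end{equation}
(see \cite{J} for the second equality). When the signal may depend on the state, the best rate is the stabilizability radius of \cite{JM},
\begin{equation}\label{eq:stab}
\tilde\rho(\M)=\sup_{x_0}\inf\{\lambda\ge0\mid\exists\,\sigma,\ c>0:\ \|x(t)\|\le c\lambda^t\|x_0\|\ \ \forall t\ge0\}.
\end{equation}
We always have $\tilde\rho\le\check\rho$, and Stanford \cite{St} showed that the inequality can be strict. Following Dettmann and Zhang \cite{DZ}, we say that $\M$ has the \emph{finiteness property} if $\tilde\rho(\M)=\rho(W)^{1/T}$ for some $T$ and $W\in\M^T$.

Exact algorithms for joint spectral quantities search for an optimal product and then certify it \cite{GP}, so it matters whether a typical system has one. Counterexamples go back to \cite{BM}, and for the subradius of invertible matrices they are residual in an open set \cite{BoM}. Known results suggest that rank one matrices are harmless. For the joint spectral radius, adding one never destroys the finiteness property \cite{M1}. For a rank one matrix and a $2\times2$ matrix with non-real eigenvalues, Morris \cite{M2} proved that the subradius is attained for almost every pair, although not on a residual set. Ref.~\cite{DZ} shows that a rank one matrix forces $\tilde\rho=\check\rho$ and analyses the two dimensional pairs with a singular member. Under some restrictions it confines the failures to parameter sets of zero Hausdorff dimension, and it asks what happens for other systems.

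One more matrix changes the picture.

\begin{example}\label{ex:intro}
Switched system with $\M=\{M_1,M_2,M_3\}$, where $y,z\in(1,2)$, $c>0$ and
\begin{equation}
M_1=\begin{pmatrix}1&0\\0&\frac35\end{pmatrix},\quad
M_2=\beta\begin{pmatrix}1&0\\1&\frac35\end{pmatrix},\quad
M_3=c\begin{pmatrix}1\\z\end{pmatrix}\begin{pmatrix}-y&1\end{pmatrix}.
\end{equation}
\end{example}

We shall prove the following for almost every small perturbation of $M_1,M_2$ and almost every $y,z$. If $\beta=2$, the finiteness property holds for every $c$. If $\beta=5$, it fails for every large $c$, and the radius is then a number close to $0.838$ which does not depend on $M_3$. Yet $M_3$ is needed: without it the radius is close to $1$ and is attained by $M_1$.

Two questions arise.
\begin{itemize}
\item For which ranks of $M_1,\dots,M_m$ does almost every system have the finiteness property?
\item What separates the two behaviors in Example \ref{ex:intro}, and what is the radius when no product is optimal?
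\end{itemize}

Theorem \ref{thm:class} answers the first question for all dimensions and all nonzero ranks: at most one rank may exceed one. Theorem \ref{thm:main} treats the second. It concerns almost every set $\A$ of matrices with positive entries and $2\times2$ minors that satisfies a transversality condition and two pressure inequalities (Definitions \ref{def:phase} and \ref{def:trans}). These conditions are open. We attach to $\A$ a rate $\rho_*$ and a number $\Delta$, and add a rank one matrix $P$ from a cone of positive measure. If $\Delta>0$, the finiteness property holds. If $\Delta<0$, there is a threshold for the size of $P$. Below it the finiteness property holds. Above it, $\tilde\rho=\rho_*$ and the finiteness property fails. In two dimensions we identify the cone up to a null set.

The problem is one of Diophantine approximation, in which the orbit of the image of $P$ must approach its kernel. Good approximations are produced by the transversality method of Pollicott and Simon \cite{PS} and Solomyak \cite{So}. Baker \cite{Ba} used this method to prove Khintchine theorems for overlapping iterated function systems, and for affine maps our case $\Delta>0$ is essentially his result. We need a version in which the measure depends on the parameter and may have critical entropy. Measures depending on the parameter were treated, for absolute continuity, in \cite{BSSS}. When $\Delta<0$, the volume sum gives the wrong exponent. The reason is the freezing known from directed polymers on trees \cite{DS}, and we borrow the barrier method for branching random walks \cite{Sh} to obtain a lower bound at the exact critical rate.

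We regard matrix sets as tuples. Those with prescribed ranks form a smooth manifold, and ``almost every'' refers to its Lebesgue measure class. The vector $\one$ has all entries equal to one. We write $f\asymp g$ if $f/g$ lies between two positive constants, and $c,C$ denote positive constants that may change from line to line.

Section 2 reduces the problem to scalar quantities. Sections 3 and 4 prove matching lower and upper bounds. Section 5 describes the transition. Section 6 gives examples and the classification by ranks.

\section{Systems with rank one matrices}

\begin{system}\label{sys}
Consider $\M=\A\cup\{P_1,\dots,P_l\}$, where $\A=\{A_1,\dots,A_k\}$, $l\ge1$, and $P_i=u_iv_i^\top$ has rank one. When $l=1$ we write $P=uv^\top$.
\end{system}

For a word $w=w_1\cdots w_T$ in the letters $1,\dots,k$, possibly empty, put $|w|=T$ and $A_w=A_{w_1}\cdots A_{w_T}$. Define
\begin{equation}
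\rho_\infty(uv^\top)=\liminf_{|w|\to\infty}|v^\top A_wu|^{1/(|w|+1)}\le\check\rho(\A).
\end{equation}
The first assertion below is from \cite{DZ}, and the second extends formulas in \cite{DZ,M2}.

\begin{lemma}\label{lm:red}
System \ref{sys} satisfies $\tilde\rho=\check\rho$. If $l=1$, then
\begin{equation}\label{eq:inf}
\tilde\rho=\inf_w|v^\top A_wu|^{1/(|w|+1)}\le\rho_\infty(P),
\end{equation}
and the finiteness property holds whenever this inequality is strict.
\end{lemma}
\begin{proof}
We have $\|WP_1\|=\|Wu_1\|\|v_1\|$ for every product $W$. Hence any rate achievable from $u_1$ is at least $\check\rho$, and $\tilde\rho=\check\rho$. Up to cyclic permutation, a product that uses some $P_i$ has the form in
\begin{equation}\label{eq:cyc}
\rho\big(P_{i_1}A_{w^1}\cdots P_{i_q}A_{w^q}\big)=\prod_{h=1}^q|v_{i_h}^\top A_{w^h}u_{i_{h+1}}|,\qquad i_{q+1}=i_1 .
\end{equation}
Now \eqref{eq:inf} follows from \eqref{eq:sub} and $\rho_\infty(P)\le\check\rho(\A)$. An infimum that is smaller than the lower limit is attained.
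\end{proof}

The next result extends the Borel--Cantelli argument of \cite{M2}.

\begin{proposition}\label{pr:one}
For every matrix $A$ and almost every choice of rank one matrices $P_1,\dots,P_l$, the set $\{A,P_1,\dots,P_l\}$ has the finiteness property.
\end{proposition}
\begin{proof}
We may assume $l\ge1$ and $\rho(A)>0$. If $B\ne0$ and $|v^\top Bu|\le\delta\|B\|$, then $\|Bu\|\le\sqrt\delta\|B\|$ or $|v^\top Bu|\le\sqrt\delta\|Bu\|$. Such pairs of unit vectors have measure $O(\sqrt\delta)$, uniformly in $B$. Taking $B=A^j$ and $\delta=j^{-4}$, we find that almost surely all $v_i^\top A^ju_{i'}$ are nonzero and $|v_i^\top A^ju_{i'}|^{1/j}\to\rho(A)$.

If $\check\rho=\rho(A)$ we are done. Otherwise $\check\rho<\rho(A)$ is the infimum of the rates of the cycles \eqref{eq:cyc}. A cycle with a repeated index $i_h$ splits into two shorter ones, of which one has no larger rate, so we may take $q\le l$. The rates of these cycles tend to $\rho(A)$ as their length grows. Hence the infimum is attained.
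\end{proof}

Our criterion for failure is the following.

\begin{lemma}\label{lm:crit}
In System \ref{sys}, let all $A_i$ and $u_i$ have positive entries. Suppose that $\lambda>0$, $\eta>1$, $\rho_\infty(P_1)\le\lambda<\check\rho(\A)$, and
\begin{equation}\label{eq:crit}
|v_i^\top A_wu_j|\ge\eta\lambda^{|w|+1}\quad\text{for all }i,j,w .
\end{equation}
Then $\tilde\rho=\lambda$, the finiteness property fails, and every trajectory from $u_1$ satisfies $\|x(t)\|/\lambda^t\to\infty$.
\end{lemma}
\begin{proof}
We have $\tilde\rho\le\rho_\infty(P_1)\le\lambda$. Every $W\in\M^T$ satisfies $\rho(W)>\lambda^T$. This follows from \eqref{eq:cyc} and \eqref{eq:crit} if $W$ uses some $P_i$, and from $\lambda<\check\rho(\A)$ otherwise. The first two claims follow from \eqref{eq:sub}.

Positivity gives $\|A_wu_i\|\ge c\|A_w\|\ge c\check\rho(\A)^{|w|}$. Suppose that by time $t$ rank one matrices have been used $q$ times, and that $s$ steps have passed since the last use (or since the start). Then $\|x(t)\|/\lambda^t\ge c\,\eta^q(\check\rho(\A)/\lambda)^s$. Along any signal, $q\to\infty$ or $s\to\infty$.
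\end{proof}

Condition \eqref{eq:crit} has to hold at the rate $\lambda=\rho_\infty(P_1)$ itself, with no subexponential loss.

\section{Lower bound at the critical rate}

\subsection{Positive systems and their pressure}

Call a matrix \emph{2-positive} if its entries and its $2\times2$ minors are positive. The minors are the entries of the exterior square $\wedge^2A$. In Sections 3--5, $\A$ consists of $k\ge2$ such matrices. Let $\mathcal R$ be the set of matrices $uv^\top$, where $u$ is a positive probability vector and the entries of $v$ are strictly increasing. It is open in the manifold of rank one matrices.

Fix such $u$ and $v$. The vector $\one\wedge v$ is positive. Define positive numbers $a_w,b_w$ and probability vectors $\xi_w,\phi_w$ by
\begin{equation}
A_wu=a_w\xi_w,\qquad(\one\wedge v)^\top(\wedge^2A_w)=b_w\phi_w^\top ,
\end{equation}
and put
\begin{equation}
r_w=b_w/a_w^2,\qquad x_w=v^\top\xi_w,\qquad F_{w,\tau,\tau'}=\phi_w^\top(\xi_\tau\wedge\xi_{\tau'}).
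\end{equation}
We move the kernel of $P$ by replacing $v$ with $v_y=v-y\one$, so that
\begin{equation}\label{eq:vy}
v_y^\top A_wu=a_w(x_w-y).
\end{equation}
Let $\Sigma$ be the space of infinite words, $[w]$ the set of those beginning with $w$, and $\tau|j$ the prefix of $\tau$ of length $j$.

\begin{lemma}\label{lm:basic}
The following hold with some $\kappa<1$ and with constants that are locally uniform in $\A$.
\begin{enumerate}
\item $a_w\asymp\|A_w\|$, $b_w\asymp\|\wedge^2A_w\|$, $a_{w\tau}\asymp a_wa_\tau$ and $r_{w\tau}\asymp r_wr_\tau$. The functions $\log a_w$ and $\log r_w$ are $C|w|$-Lipschitz in $\A$.
\item As functions of $\A$, the $\xi_w$ and $\phi_w$ are bounded in $C^2$. If $w,w'$ share their first $j$ letters, then $\|\xi_w-\xi_{w'}\|_{C^1}\le C\kappa^j$. If they share their last $j$ letters, the same holds for $\phi$.
\item $r_w\le C\kappa^{|w|}$ and $|x_{w\tau}-x_{w\tau'}|\asymp r_w|F_{w,\tau,\tau'}|$. In particular $|x_{w\tau}-x_w|\le Cr_w$.
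\end{enumerate}
\end{lemma}
\begin{proof}
All entries of a nonempty product of positive matrices from a compact set are comparable. A perturbation of size $\delta$ changes each entry of each factor by a factor between $e^{-C\delta}$ and $e^{C\delta}$. Applying this to $\A$ and $\wedge^2\A$ proves 1.

We have $\xi_{iw}=f_i(\xi_w)$, where $f_i(\xi)=A_i\xi/\one^\top A_i\xi$. By Birkhoff's theorem \cite{Bi}, the $f_i$ contract the Hilbert metric by a factor $\kappa<1$. This metric is comparable to the Euclidean one on a compact part of the open simplex containing all $\xi_w$. This gives the estimate in 2 for the $C^0$ norm. A first derivative $\partial$ with respect to $\A$ satisfies $\partial\xi_{iw}=Df_i(\xi_w)\,\partial\xi_w+O(1)$, so it is bounded. The second derivatives then satisfy a recursion of the same form. Interpolating between $C^0$ and $C^2$ gives the $C^1$ estimate, with $\sqrt\kappa$ in place of $\kappa$. The argument for $\phi$ uses the matrices $(\wedge^2A_i)^\top$.

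The normalized columns of $A_w$ are within $C\kappa^{|w|}$ of each other, so $r_w\le C\kappa^{|w|}$. Finally, for probability vectors $\xi,\xi'$,
\begin{equation}\label{eq:id}
\frac{v^\top A_w\xi'}{\one^\top A_w\xi'}-\frac{v^\top A_w\xi}{\one^\top A_w\xi}
=\frac{b_w\,\phi_w^\top(\xi\wedge\xi')}{(\one^\top A_w\xi)(\one^\top A_w\xi')},
\end{equation}
and the denominator on the right is comparable to $a_w^2$.
\end{proof}

By part 2, $\xi_\tau$ extends to infinite words $\tau$, and $\phi_\omega$ extends to words $\omega$ that are infinite to the left. These limits do not depend on $u,v$.

Let $s_n\ge s_{n-1}$ be the two largest singular values. Then $s_n(A_w)\asymp a_w$ and $s_{n-1}(A_w)\asymp a_wr_w$. Define the convex function
\begin{equation}\label{eq:press}
\Pp(\theta)=\lim_{T\to\infty}\frac1T\log\sum_{|w|=T}\frac{s_{n-1}(A_w)^{1-\theta}}{s_n(A_w)} .
\end{equation}

\begin{lemma}\label{lm:gibbs}
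The function $\Pp$ is real analytic. There are probability measures $\mu_\theta$ on $\Sigma$ such that, locally uniformly in $\theta$ and $\A$,
\begin{equation}\label{eq:gibbs0}
\mu_\theta[w]\asymp r_w(a_wr_w)^{-\theta}e^{-|w|\Pp(\theta)} .
\end{equation}
Moreover, $\log\mu_1[w]$ is locally $C|w|$-Lipschitz in $\A$.
\end{lemma}
\begin{proof}
Let $\mathcal H$ be the space of Lipschitz functions on $\Sigma$, where words with exactly $j$ initial letters in common are at distance $\kappa^j$. We use the Ruelle--Perron--Frobenius theorem and its perturbation theory \cite[Chapters 2 and 4]{PP}. For real $g\in\mathcal H$, the operator $L_gh(\tau)=\sum_ie^{g(i\tau)}h(i\tau)$ has a simple isolated leading eigenvalue, and its adjoint has a probability eigenmeasure for this eigenvalue. Both depend analytically on $g$, the latter as an element of $\mathcal H^*$.

Put $\varphi(i\tau)=\log\one^\top A_i\xi_\tau$. Its sum over the first $|w|$ shifts of $w\tau$ is $\log\one^\top A_w\xi_\tau=\log a_w+O(1)$. Define $\psi$ in the same way from $\wedge^2\A$, so that its sums are $\log b_w+O(1)$. Let $\mu_\theta$ be the eigenmeasure for $g=(1-\theta)\psi-(2-\theta)\varphi$. Integrating $L_g^{|w|}1_{[w]}$ shows that the eigenvalue is $e^{\Pp(\theta)}$ and gives \eqref{eq:gibbs0}. For $\theta=1$ it gives
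\[
\mu_1[w]=e^{-|w|\Pp(1)}\int G_w\,d\mu_1,\qquad G_w(\tau)=1/\one^\top A_w\xi_\tau .
\]
By Lemma \ref{lm:basic}, $\varphi\in\mathcal H$ is locally Lipschitz in $\A$, and hence so are $\Pp(1)$ and $\mu_1\in\mathcal H^*$. For nonempty $w$, $\log G_w(\tau)$ is $C|w|$-Lipschitz in $\A$, and $\|G_w\|_{\mathcal H}\le C\min G_w$. The last claim follows.
\end{proof}

\begin{definition}\label{def:phase}
Put
\begin{equation}\label{eq:star}
\rho_*=\sup_{0<\theta\le1}e^{-\Pp(\theta)/\theta}\in(0,\infty],\qquad\Delta=\Pp(1)-\Pp'(1).
\end{equation}
Suppose that $\Pp(0)>0$ and $\rho_*<\check\rho(\A)$. Then $\A$ is called liquid if $\Delta>0$ and frozen if $\Delta<0$.
\end{definition}

Both conditions are open. Indeed, $\log\check\rho(\A)$ and $\Pp(\theta)$ are locally Lipschitz in $\A$ by Lemma \ref{lm:basic}, and $\Pp'(1)$ is then continuous by convexity. Where $\Pp(0)>0$, small $\theta$ play no role in \eqref{eq:star}, so $\log\rho_*$ is locally Lipschitz too.

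For a rate $\lambda>0$ we write
\[
S(w)=\log\frac{a_wr_w}{\lambda^{|w|}},\qquad Q(\theta)=\Pp(\theta)+\theta\log\lambda .
\]
Then $S(w\tau)=S(w)+S(\tau)+O(1)$, and
\begin{equation}\label{eq:gibbs}
r_we^{-S(w)}=\frac{\lambda^{|w|}}{a_w},\qquad\mu_\theta[w]\asymp r_we^{-\theta S(w)-|w|Q(\theta)} .
\end{equation}

\begin{lemma}\label{lm:Q}
Take $\lambda=\rho_*$. If $\Delta\ge0$, then $Q(1)=0$ and $Q'(1)=-\Delta$. If $\A$ is frozen, there is $\theta_*\in(0,1)$ with $Q(\theta_*)=Q'(\theta_*)=0$ and $Q>0$ on $(\theta_*,1]$.
\end{lemma}
\begin{proof}
The convex function $\Pp(\theta)-\theta\Pp(1)$ vanishes at $1$ with derivative $-\Delta$. If $\Delta\ge0$ it is nonnegative on $[0,1]$, so $\log\rho_*=-\Pp(1)$. If $\Delta<0$ it is negative just to the left of $1$, so $\log\rho_*>-\Pp(1)$, that is, $Q(1)>0$. In the frozen case also $Q(0)>0$, so the supremum in \eqref{eq:star} is attained and $\min_{[0,1]}Q=0$. Let $\theta_*$ be the largest zero of $Q$ in $[0,1]$.
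\end{proof}

\subsection{The barrier estimate}

By \eqref{eq:vy}, the inequality $|v_y^\top A_wu|\le\lambda^{|w|}$ holds on an interval of length $2\lambda^{|w|}/a_w$. In the frozen case with $\lambda=\rho_*$, the total length over $|w|=T$ grows like $e^{TQ(1)}$. We show that most of it is concentrated on a small set.

\begin{theorem}\label{thm:low}
Let $\A$ be 2-positive and $0<\lambda\le\check\rho(\A)$. Suppose that $\lambda<\rho_*$, or that $\A$ is frozen and $\lambda=\rho_*$. Then for every positive $u$ and almost every increasing $v$,
\begin{equation}
\inf_w|v^\top A_wu|\,\lambda^{-|w|}>0 .
\end{equation}
In particular, $\rho_\infty(P)\ge\min\{\rho_*,\check\rho(\A)\}$ for almost every $P\in\mathcal R$.
\end{theorem}
\begin{proof}
Fix $u,v$. Let $E_\epsilon$ be the union over $w$ of the intervals $|y-x_w|\le\epsilon\lambda^{|w|}/a_w$. By \eqref{eq:vy} and Fubini's theorem, it suffices to prove that the measure $|E_\epsilon|$ tends to zero with $\epsilon$.

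Take $K>|S(\emptyset)|$. Call a word \emph{alive} if $S\ge-K$ on all its prefixes, including itself. Let $D$ be the set of words that are not alive but whose proper prefixes are. For $w\in D$ we have $-K-C\le S(w)<-K$. Since $a_\tau\ge c\check\rho(\A)^{|\tau|}\ge c\lambda^{|\tau|}$, every extension of such a word satisfies
\[
\lambda^{|w\tau|}/a_{w\tau}\le C\lambda^{|w|}/a_w\le Ce^Kr_w .
\]
Thus for $\epsilon\le e^{-K}$ the intervals of all extensions of $w$ lie within $Cr_w$ of $x_w$. With $C$ independent of $K$, we obtain
\begin{equation}\label{eq:split}
|E_\epsilon|\le C\sum_{w\in D}r_w+2\epsilon\sum_{w\text{ alive}}r_we^{-S(w)} .
\end{equation}
We claim that the first sum tends to zero as $K\to\infty$, and that the second is finite for each $K$. The theorem follows by letting $\epsilon\to0$ and then $K\to\infty$.

If $\lambda<\rho_*$, choose $\theta\in(0,1]$ with $Q(\theta)<0$. Then $\Gamma=\sum_wr_we^{-\theta S(w)}$ is finite by \eqref{eq:gibbs}. The two sums are at most $e^{-\theta K}\Gamma$ and $e^{(1-\theta)K}\Gamma$.

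Now let $\A$ be frozen and $\lambda=\rho_*$. Write $\mu=\mu_{\theta_*}$, so that $\mu[w]\asymp r_we^{-\theta_*S(w)}$. The cylinders of the words in $D$ are disjoint, so the first sum is at most $Ce^{-\theta_*K}$.

For the second, fix $0<\delta<1-\theta_*$. By \eqref{eq:gibbs},
\[
\sum_{|\tau|=L}\mu[\tau]e^{-\delta S(\tau)}\asymp e^{LQ(\theta_*+\delta)},\qquad Q(\theta_*+\delta)>0 .
\]
Since $|S(\tau)|\le CL$, there is an integer $b$ such that the set $\mathcal W$ of words of length $L$ with $-b-1<S\le-b$ satisfies $\mu[\mathcal W]e^{\delta b}\ge ce^{LQ(\theta_*+\delta)}/L$. The right side tends to infinity with $L$, and hence so does $b$. Recall that $S$ is additive, and $\mu$ multiplicative, up to constants. For a fixed large $L$ and $h=b-C>0$, we therefore have, for every word $w$,
\begin{equation}\label{eq:desc}
S(w\tau)\le S(w)-h\quad(\tau\in\mathcal W),\qquad\mu[w\mathcal W]\ge e^{-\delta h}\mu[w].
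\end{equation}

Let $V_J$ be the set of alive words with $S(w)<-K+Jh$. If $w\in V_J$, no word in $w\mathcal W^J$ is alive. So if an infinite word lies in $[w\mathcal W^J]$, its prefix in $D$ has length in $(|w|,|w|+JL]$. It follows that each infinite word lies in at most $JL$ of these sets. By \eqref{eq:desc},
\[
\sum_{w\in V_J}\mu[w]\le e^{\delta hJ}\sum_{w\in V_J}\mu[w\mathcal W^J]\le JLe^{\delta hJ}.
\]
Finally, summing over $V_J\setminus V_{J-1}$,
\[
\sum_{w\text{ alive}}r_we^{-S(w)}\le C\sum_{w\text{ alive}}\mu[w]e^{-(1-\theta_*)S(w)}
\le C\sum_{J\ge1}JLe^{\delta hJ}e^{(1-\theta_*)(K-(J-1)h)}<\infty .\qedhere
\]
\end{proof}

\begin{remark}
If $\rho_*\ge\check\rho(\A)$, then $\rho_\infty(P)=\check\rho(\A)$ for almost every $P\in\mathcal R$. By Lemma \ref{lm:red}, adding such a $P$ cannot destroy the finiteness property.
\end{remark}

\section{Upper bound for transversal systems}

\subsection{Transversality}

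For $p=(X_1,\dots,X_k)\in\mathbb R^{kn^2}$ near zero, let $\A(p)=\{(I+X_i)A_i\}$. This perturbation preserves ranks, and it makes all quantities above into functions of $p$.

\begin{definition}\label{def:trans}
A 2-positive set $\A$ is transversal if, for all infinite words $\omega,\tau,\tau'$ with $\tau_1\ne\tau'_1$, the function $F_{\omega,\tau,\tau'}$ and its gradient in $p$ do not both vanish at $p=0$.
\end{definition}

By Lemma \ref{lm:basic} and compactness, $|F|+\|\nabla F\|$ is then bounded away from zero over all these triples, and transversality is an open condition on $\A$. Explicit transversal sets are given in Section 6.

Fix a transversal $\A$ and vectors $u,v$. Part 2 of Lemma \ref{lm:basic} provides $N$, $c>0$ and an arbitrarily small cube $\mathcal C$ about $p=0$, of side at most one, with the following property.

\begin{quote}
(T) Fix $w$ with $|w|\ge N$, and fix the first $N$ letters of $\tau$ and $\tau'$, with $\tau_1\ne\tau_1'$. Then either $|F_{w,\tau,\tau'}|\ge c$ on $\mathcal C$ for all such $\tau,\tau'$, or there is a signed coordinate direction $e$ with $\partial_eF_{w,\tau,\tau'}\ge c$ on $\mathcal C$ for all such $\tau,\tau'$.
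\end{quote}

\begin{lemma}\label{lm:K}
Let $\mu^p$, $p\in\mathcal C$, be probability measures on $\Sigma$ such that
\begin{enumerate}
\item[(a)] $\log\mu^p[w]$ is finite and $C|w|$-Lipschitz in $p$;
\item[(b)] for each $p$, $\ \sup_jj^4\mu^p[\tau|j]/r_{\tau|j}<\infty$ for $\mu^p$-almost every $\tau$.
\end{enumerate}
Then for almost every $p\in\mathcal C$ there is a set of $y$ of positive measure on which $|y-x_w|\le\mu^p[w]$ for infinitely many $w$.
\end{lemma}
\begin{proof}
Fix an integer $K$. Call a word \emph{good} at $p$ if it starts with $N$ copies of the letter $1$ and each nonempty prefix $w$ of it satisfies $\mu^p[w]\le K|w|^{-4}r_w$. Let $B_w$ be the interval with center $x_w$ and radius $\mu^p[w]$ if $w$ is good, and the empty set otherwise. Put $Z_T(p,y)=\sum_{|w|=T}1_{B_w}(y)$. We claim that
\begin{equation}\label{eq:second}
\limsup_{T\to\infty}\int_{\mathcal C}\int Z_T^2\,dy\,dp<\infty .
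\end{equation}

Assume this for the moment. By Fatou's lemma, for almost every $p$ we have $\liminf_T\int Z_T^2dy<\infty$ for every $K$. Given such a $p$, by (b) we can choose $K$ with $\inf_T\int Z_Tdy>0$. By the Cauchy--Schwarz inequality, the measure of $\{Z_T>0\}$ is bounded below along a subsequence. These sets lie in a bounded interval, so their upper limit has positive measure, as required.

We prove \eqref{eq:second} with $T$ large, allowing constants to depend on $K$. Pairs of words with more than $T-N$ initial letters in common contribute at most $2k^N$ to $\int Z_T^2dy$. Every other pair of good words has the form $w\tau,w\tau'$, where $j=|w|\in[N,T-N]$ and $\tau_1\neq\tau'_1$. Write $F=F_{w,\tau,\tau'}$, and let $m_-\le m_+$ be the two numbers $\mu^p[w\tau],\mu^p[w\tau']$. If the two intervals meet, then $r_w|F|\le Cm_+$ by Lemma \ref{lm:basic}. Goodness at the lengths $T$ and $j$ gives, respectively,
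\begin{equation}\label{eq:meet}
|F(p)|\le CT^{-4},\qquad|F(p)|\le Cj^{-4}\,m_+/\mu^p[w].
\end{equation}

Fix $w$ and the first $N$ letters of $\tau,\tau'$. By the first bound, only the second alternative of (T) contributes. Cut each line of $\mathcal C$ in the direction $e$ into $j^2$ equal segments, and let $I$ be one of them. Let $p(\tau,\tau')$ be the point that minimizes $|F|$ on $I$, so that $|F(p)|\ge c|p-p(\tau,\tau')|$ on $I$.

The intervals can meet only within $CT^{-4}$ of $p(\tau,\tau')$. There, by (a), the masses in \eqref{eq:meet} are comparable to their values at $p(\tau,\tau')$. The intersection has length at most $2m_-$, so the second bound in \eqref{eq:meet} yields
\begin{equation}\label{eq:pair}
\int_I|B_{w\tau}\cap B_{w\tau'}|\,dp\le Cj^{-4}\Psi_{\tau,\tau'}\big(p(\tau,\tau')\big),\qquad
\Psi_{\tau,\tau'}(p)=\frac{\mu^p[w\tau]\mu^p[w\tau']}{\mu^p[w]} .
\end{equation}

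Each pair is evaluated at its own parameter, so we sum one letter at a time. For $i\ge N$, let $H_i$ be the sum of $\Psi_{\tau,\tau'}(p(\tau,\tau'))$ over the pairs of length $i$ with the fixed first $N$ letters. Adding a letter to $\tau$ and to $\tau'$ changes $F$ by at most $C\kappa^i$. Both functions increase along $I$ with slope at least $c$, so the minimizing point moves by at most
\[
\min\{C\kappa^i,j^{-2}\}\le Cj^{-1}\kappa^{i/2}.
\]
For pairs of length $i+1$, $\log\Psi$ is $C(j+i+1)$-Lipschitz. At a fixed parameter, the sum of $\Psi$ over the two added letters is $\Psi_{\tau,\tau'}$. Hence
\[
H_{i+1}\le\exp\big(C(i+2)\kappa^{i/2}\big)H_i .
\]
The product of these factors converges. Using (a) once more,
\[
H_{T-j}\le CH_N\le C\max_I\mu^p[w]\le Cj^2\int_I\mu^p[w]\,dp .
\]
Insert this in \eqref{eq:pair}, sum over the segments and integrate over the lines. The pairs with common prefix $w$ contribute at most $Cj^{-2}\int_{\mathcal C}\mu^p[w]\,dp$. Summing over $|w|=j$ and then over $j$ proves \eqref{eq:second}.
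\end{proof}

\subsection{The liquid and frozen cases}

Define $Y=Y(\A,u,v)\subseteq\mathbb R$ by
\begin{equation}
Y=\begin{cases}
\{y\mid\liminf_{|w|\to\infty}|v_y^\top A_wu|\,\rho_*^{-|w|}<\infty\}&\text{if $\A$ is liquid},\\[2pt]
\{y\mid\rho_\infty(uv_y^\top)\le\rho_*\}&\text{if $\A$ is frozen}.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:up}
Fix $uv^\top\in\mathcal R$ and the ranks of $A_1,\dots,A_k$. For almost every transversal $\A$ that is liquid or frozen, $Y$ has positive measure.
\end{theorem}
\begin{proof}
We show, for every such $\A$, that the conclusion holds for $\A(p)$ for almost every small $p$. This is enough. Indeed, let $\mathcal B$ be the Borel set of exceptions. For every tuple $\A_0$, the set of $g\in GL_n(\mathbb R)^k$ with $g\A_0\in\mathcal B$ is then locally null, hence null. By Fubini's theorem, some translate $g^{-1}\mathcal B$ is null among tuples of the given ranks, and so is $\mathcal B$.

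Shrink $\mathcal C$ so that all $\A(p)$ are liquid, or all are frozen. Take $\lambda=\rho_*(\A(p))$. Then $S(w)$ is $C|w|$-Lipschitz in $p$.

\emph{Liquid case.} Let $\mu^p=\mu_1$. Condition (a) holds by Lemma \ref{lm:gibbs}, and $\mu_1[w]\asymp r_we^{-S(w)}=\rho_*^{|w|}/a_w$. By Lemma \ref{lm:Q} there is $\theta>1$ with $Q(\theta)<0$. Then
\[
\int\sum_{j\ge1}\big(j^4e^{-S(\tau|j)}\big)^{\theta-1}d\mu_1(\tau)\le C\sum_{j\ge1}j^{4(\theta-1)}e^{jQ(\theta)}<\infty ,
\]
which gives (b). Lemma \ref{lm:K} and \eqref{eq:vy} finish this case.

\emph{Frozen case.} We build $\mu^p$ from independent blocks. For $i=1,2,\dots$, draw first a block $\tau$ of length $i$ with probability proportional to $r_\tau e^{-|S(\tau)|}$. Then draw a block $\tau$ of length $\lceil i^{2/3}\rceil$ with probability proportional to $r_\tau$. For blocks of the $i$th pair, the logarithm of the probability of the block, or of any prefix of it, is $Ci$-Lipschitz in $p$. This gives (a).

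In the remaining estimates $p$ is fixed, and constants may depend on it. Let $\mathbb E$ denote expectation for $\mu_{\theta_*}$ on words of length $i$. Since $Q(\theta_*)=Q'(\theta_*)=0$,
\[
\mathbb Ee^{\pm S/\sqrt i}\asymp e^{iQ(\theta_*\mp1/\sqrt i)}\le C,
\]
so $\mathbb E|S|\le C\sqrt i$. By Jensen's inequality,
\[
\sum_{|\tau|=i}r_\tau e^{-|S(\tau)|}\asymp\mathbb Ee^{\theta_*S-|S|}\ge e^{-C\sqrt i}.
\]
Every block of the first kind therefore has probability at most $e^{C\sqrt i}\min\{r_\tau,\rho_*^{i}/a_\tau\}$. Every block of the second kind has probability comparable to $r_\tau e^{-|\tau|\Pp(0)}$.

A word $w$ of length $j$ consists of $\ell\asymp\sqrt j$ complete pairs of blocks and $O(\ell)$ further letters. Multiplying the bounds, and using $\Pp(0)>0$, we get for large $j$
\begin{align}
\log\frac{\mu^p[w]}{r_w}&\le\sum_{i\le\ell}\big(C\sqrt i-\Pp(0)i^{2/3}\big)+C\ell\le-cj^{5/6},\label{eq:f1}\\
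\log\frac{a_w\mu^p[w]}{\rho_*^{j}}&\le\sum_{i\le\ell}Ci^{2/3}+C\ell\le Cj^{5/6}.\label{eq:f2}
\end{align}
Condition (b) follows from \eqref{eq:f1}. By \eqref{eq:f2} and \eqref{eq:vy}, the set provided by Lemma \ref{lm:K} is contained in $Y$.
\end{proof}

\section{Finiteness property}

For $P=uv^\top$ put
\begin{equation}
\eta(P)=\inf_w|v^\top A_wu|\,\rho_*^{-|w|-1}.
\end{equation}
This number is finite, and $\eta(cP)=c\,\eta(P)$ for $c>0$. The \emph{limit set} $\Lambda$ of $\A$ is the compact set of lines spanned by the vectors $\xi_\tau$, $\tau\in\Sigma$.

\begin{theorem}\label{thm:main}
Fix $n\ge2$ and the ranks of $A_1,\dots,A_k$. For almost every transversal $\A$ that is liquid or frozen, there is a set $\mathcal E\subseteq\mathcal R$ of positive measure, invariant under positive scalars, on which $\rho_\infty=\rho_*$. For $P=uv^\top\in\mathcal E$, the system $\M=\A\cup\{P\}$ behaves as follows.
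\begin{enumerate}
\item If $\A$ is liquid, then $\tilde\rho(\M)<\rho_*$ and $\M$ has the finiteness property.
\item If $\A$ is frozen, then $\eta(P)>0$. When $\eta(P)<1$, we have $\tilde\rho(\M)<\rho_*$ and $\M$ has the finiteness property. When $\eta(P)>1$, we have
\begin{equation}
\tilde\rho(\M)=\check\rho(\M)=\max_{0<\theta\le1}e^{-\Pp(\theta)/\theta}<\check\rho(\A),
\end{equation}
the finiteness property fails, and every trajectory from $u$ satisfies $\|x(t)\|/\tilde\rho(\M)^t\to\infty$.
\end{enumerate}
If $n=2$, we can take $\mathcal E=\{P\in\mathcal R\mid\mathbf{Ker}(P)\in\Lambda\}$ up to a null set.
\end{theorem}
\begin{proof}
Let $\mathcal E$ consist of the $P\in\mathcal R$ with $\rho_\infty(P)=\rho_*$, and with $\eta(P)=0$ in the liquid case or $\eta(P)>0$ in the frozen case. If $\eta(P)<1$, some term in \eqref{eq:inf} is smaller than $\rho_*$, and Lemma \ref{lm:red} applies. If $\eta(P)>1$, Lemma \ref{lm:crit} applies. It remains to find the size of $\mathcal E$.

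We claim that $uv_y^\top\in\mathcal E$ for almost every $y\in Y$. The proof of Theorem \ref{thm:low} shows, for almost every $y$, that $\rho_\infty\ge\rho_*$, and in the frozen case that $\eta>0$. In the liquid case we also use Cassels' lemma \cite{Ca}: if the radii of a sequence of intervals tend to zero, multiplying them by a positive constant changes the upper limit of the intervals only by a null set. The radii $\rho_*^{|w|}/a_w$ tend to zero because $\rho_*<\check\rho(\A)$. Hence the lower limit in the definition of $Y$ is zero for almost every $y\in Y$, which proves the claim.

By Theorem \ref{thm:up} and Fubini's theorem, for almost every $\A$ we have $|Y|>0$ for almost every $(u,v)$. So $\mathcal E$ has positive measure.

Now let $n=2$ and $v=(0,1)^\top$. Every increasing vector is a positive multiple of some $v_y$. The kernel of $uv_y^\top$ is spanned by $(1-y,y)^\top$, so we may regard $\Lambda$ as a subset of $(0,1)$. If $y\notin\Lambda$, then $|x_w-y|$ is bounded below for long $w$, and $\rho_\infty(uv_y^\top)=\check\rho(\A)$. Thus $Y\subseteq\Lambda$, and all matrices in $\mathcal E$ have their kernel in $\Lambda$.

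For almost every $\A$ and $u$ we have $|Y|>0$. Let $f_w$ be the map of $[0,1]$ induced by $A_w$. The row $v_{f_w(y)}^\top A_w$ is a nonzero multiple of $v_y^\top$, so $f_w(Y)\subseteq Y$. By \eqref{eq:id}, $|f_w(y)-f_w(y')|\asymp r_w|y-y'|$. Taking $w=\tau|j$, we see that $Y$ has measure at least $cr_w|Y|$ within distance $Cr_w$ of the point of $\Lambda$ given by $\tau$. Since $r_w\to0$, no point of $\Lambda$ is a density point of $\Lambda\setminus Y$. Hence $\Lambda\setminus Y$ is null.
\end{proof}

\begin{remark}
The frozen case lies between the liquid case and the case $\rho_*\ge\check\rho(\A)$. Indeed, if $\Delta\ge0$ then $\mu_1[w]\asymp\rho_*^{|w|}/a_w$. These masses decay exponentially, since each of the $k\ge2$ letters has conditional probability bounded below. So $\Delta\ge0$ implies $\rho_*<\check\rho(\A)$. Any path within $\{\Pp(0)>0\}$ from a liquid set to a set with $\rho_*\ge\check\rho(\A)$ therefore passes through frozen sets.
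\end{remark}

\begin{remark}
The failures in Theorem \ref{thm:main} do not persist under all small perturbations. If $\rho_\infty(P)<\check\rho(\A)$, then $v_y^\top A_wu=0$ for some $w$ and arbitrarily small $y$. The perturbed system has a zero product, and hence has the finiteness property.
\end{remark}

\section{Examples and classification by rank}

In two dimensions, transversality holds on a large explicit set.

\begin{proposition}\label{pr:nine}
Any set of positive matrices $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ with $1<ad/bc<9$ is transversal.
\end{proposition}
\begin{proof}
In the coordinate $z=\log(x_2/x_1)$, such a matrix acts with a positive derivative that is at most
\[
\frac{\sqrt{ad}-\sqrt{bc}}{\sqrt{ad}+\sqrt{bc}}<\frac12 .
\]
Let $\kappa<1/2$ be the largest of these bounds, and let $z_\tau$ be the coordinate of $\xi_\tau$. Replacing $A_i$ by $\mathrm{diag}(1,e^s)A_i$ adds $s$ to the $i$th map. If $\tau_1=i\ne\tau_1'$, the chain rule gives $\partial_s(z_\tau-z_{\tau'})\ge1-\kappa/(1-\kappa)>0$. The function $F$ equals $z_\tau-z_{\tau'}$ times a nonvanishing $C^1$ function.
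\end{proof}

For the next family the pressure can be computed.

\begin{system}\label{sys:model}
For $k\ge2$, $1/k<\alpha\le3/5$ and $\beta>1$, put $\beta_1=1$, $\beta_2=\dots=\beta_k=\beta$ and
\begin{equation}
A_i=\beta_i\begin{pmatrix}1&0\\i-1&\alpha\end{pmatrix},\quad i=1,\dots,k .
\end{equation}
\end{system}

On slopes, $A_i$ acts by $x\mapsto\alpha x+i-1$ and maps $[-1,3(k-1)]$ into its interior. Hence the matrices are 2-positive in the basis $(1,-1)^\top,(1,3(k-1))^\top$, which we use from now on. Their products have singular values comparable to $\prod_j\beta_{w_j}$ and $\alpha^{|w|}\prod_j\beta_{w_j}$. Thus $\check\rho(\A)=1$ and
\begin{equation}\label{eq:model}
\Pp(\theta)=(1-\theta)\log\alpha+\log\sum_i\beta_i^{-\theta},\qquad
\Delta=\log\alpha-\sum_iq_i\log q_i,\qquad q_i=\frac{\beta_i^{-1}}{\sum_j\beta_j^{-1}} .
\end{equation}
In particular $\Pp(0)=\log(k\alpha)>0$.

\begin{lemma}\label{lm:model}
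System \ref{sys:model} is transversal if $k=2$, or if $k\ge3$ and $\alpha$ is close to $1/k$.
\end{lemma}
\begin{proof}
Varying $\alpha$ is a perturbation of the allowed form, since the matrices are invertible. Along it, $F$ is a nonvanishing multiple of $g(\alpha)=\sum_{j\ge0}c_j\alpha^j$, where $c_j=\tau_{j+1}-\tau'_{j+1}$. We have $|c_0|\ge1$ and $|c_j|\le k-1$. For $k=2$,
\[
\Big|g-\frac{\alpha g'}2\Big|\ge1-\frac\alpha2-\frac{\alpha^3}{2(1-\alpha)^2}\ge\frac1{40}.
\]
For $k\ge3$ we have $|g-\alpha g'|\ge1-(k-1)\alpha^2/(1-\alpha)^2$, which is positive near $\alpha=1/k$. So $g$ and $g'$ do not vanish together.
\end{proof}

We return to Example \ref{ex:intro}, where $k=2$ and $\alpha=3/5$. Let $q\approx0.2076$ be the solution in $(0,1/2)$ of $-q\log q-(1-q)\log(1-q)=\log(5/3)$. From \eqref{eq:model} we find:
\begin{itemize}
\item For $1<\beta<(1-q)/q\approx3.82$, the pair is liquid and $\rho_*=\beta/(1+\beta)$.
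\item For $(1-q)/q<\beta<(5/3)^{1/q}\approx11.7$, the pair is frozen and $\rho_*=\frac35\beta^{q}$.
\end{itemize}
The interval of slopes $[0.1,2.4]$ is covered by the interiors of its two images, so it lies in the limit set of every nearby pair. In the positive basis, $M_3$ belongs to $\mathcal R$. Theorem \ref{thm:main} now gives the behavior described in the introduction. That $M_1$ is optimal for the pair is shown at the end of the next proof.

\begin{lemma}\label{lm:embed}
Let $n,k\ge2$, and prescribe ranks between $2$ and $n$ for $A_1,\dots,A_k$. Among the tuples with these ranks, there is a nonempty open set of transversal frozen $\A$ with $\tilde\rho(\A)=\check\rho(\A)=\rho(A_1)$.
\end{lemma}
\begin{proof}
Let $C_1,\dots,C_k$ be System \ref{sys:model}, in the positive basis, with $\beta=2$ and $\alpha$ slightly above $1/k$. It is transversal. The vector $(q_i)$ is not uniform, so $\Delta<0$. By the inequality of arithmetic and geometric means, \eqref{eq:model} gives $\rho_*\le\alpha\,2^{(k-1)/k}<1$. Hence this set is frozen.

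Let $U$ be the $n\times2$ matrix with entries $U_{ab}=\epsilon^{(a-b)^2}$, where $0<\epsilon<1$. It is 2-positive, and $U^\top U\to I$ as $\epsilon\to0$. Put $V=(U^\top U)^{-1}U^\top$ and $A_i=UC_iV$. For small $\epsilon$ the matrix $C_i(U^\top U)^{-1}$ is 2-positive, and so is $A_i$ by the Cauchy--Binet formula. Since $VU=I$, we have $A_w=UC_wV$ for nonempty $w$, so $\A$ is frozen.

The perturbations $(I+UX_iV)A_i=U(I+X_i)C_iV$ reproduce those of the $C_i$. Along them, $F$ is the two dimensional $F$ times a positive $C^1$ function. So $\A$ is transversal. Both properties persist nearby, and matrices of any rank from $2$ to $n$ accumulate at $A_i$.

Finally, the $A_i$ have a common positive left eigenvector, with eigenvalues $\beta_i$, and $\beta_i>\beta_1$ for $i\ge2$. For a nearby tuple, the left Perron vector $h$ of $A_1$ therefore satisfies $h^\top A_i\ge\rho(A_1)h^\top$ entrywise for all $i$. No trajectory from a positive vector can then have a smaller rate than $\rho(A_1)$. Hence $\rho(A_1)\le\tilde\rho(\A)\le\check\rho(\A)\le\rho(A_1)$.
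\end{proof}

\begin{theorem}\label{thm:class}
Let $n\ge2$ and $d_1,\dots,d_m\in\{1,\dots,n\}$. Almost every $\M$ with $\operatorname{rank}M_i=d_i$ has the finiteness property if and only if at most one $d_i$ exceeds one.

If some $d_i$ equals one and at least two exceed one, the finiteness property fails on a set of positive measure on which the matrices of higher rank form a subsystem $\A$ that has the finiteness property, and
\[
\tilde\rho(\M)=\check\rho(\M)=\rho_*(\A)<\tilde\rho(\A).
\]
\end{theorem}
\begin{proof}
Let $k$ be the number of ranks that exceed one, and let $l=m-k$. If $k\le1$, apply Proposition \ref{pr:one} with $A$ a matrix of largest rank.

Let $k\ge2$ and $l\ge1$. Take $\A$ in the open set of Lemma \ref{lm:embed}, outside the null set of Theorem \ref{thm:main}. By Theorem \ref{thm:low}, almost every $(P_1,\dots,P_l)\in\mathcal E\times\mathcal R^{l-1}$ satisfies
\[
\eta=\min_{i,j}\inf_w|v_i^\top A_wu_j|\,\rho_*^{-|w|-1}>0 .
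\]
This is a cone of positive measure, and $\eta$ is homogeneous of degree one. The cone is covered by countably many dilates of its part where $\eta>1$, so that part has positive measure. On it, Lemma \ref{lm:crit} applies with $\lambda=\rho_*$. Fubini's theorem completes this case.

The case $k\ge2$, $l=0$ is an easy consequence of Stanford's example \cite{St}. Let $M_1$ be $\mathrm{diag}(1/2,2)$ and let the other $M_i$ be the rotation by $\pi/6$, all extended by zero to $\mathbb R^n$. At most five rotations bring the planar part of a unit vector within $\pi/12$ of the first axis, after which $M_1$ gives a vector of norm less than $0.71$. Hence all nearby systems have $\tilde\rho\le0.8^{1/6}$.

On the other hand, for nearby systems each $\wedge^2M_i$ is within a small $\epsilon$ of the orthogonal projection onto $e_1\wedge e_2$. Write $z_1$ for the coordinate along this vector. The cone $|z_1|\ge\|z\|/2$ is preserved, and on it $|z_1|$ is multiplied by at least $1-2\epsilon$. Since $\|W\|^2\ge\|\wedge^2W\|$, we get $\check\rho\ge\sqrt{1-2\epsilon}>\tilde\rho$. By \eqref{eq:sub}, the finiteness property fails on this neighborhood, which contains tuples with the prescribed ranks.
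\end{proof}

\section{Conclusion}

The almost sure finiteness property of a rank one matrix together with one arbitrary matrix extends to every dimension and to any number of rank one matrices. It extends to no other choice of ranks. With two matrices of higher rank, a rank one matrix can lower the stabilizability radius of a system that had a constant optimal signal, and leave it with no optimal product. On a set of positive measure the radius is then given by \eqref{eq:star}. A search for an optimal product cannot succeed on this set.

Several questions remain. Theorem \ref{thm:main} does not cover the boundary cases $\Delta=0$, $\Pp(0)=0$ and $\eta(P)=1$, and for $n\ge3$ it does not identify the set $\mathcal E$. Theorem \ref{thm:low} does not use transversality, and it would be interesting to remove this condition from Theorem \ref{thm:up} for almost every 2-positive set. We also do not know what form the transition takes when the matrices of higher rank preserve no cone.

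\end{document}
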